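# Globally convergent derivative-free methods with nearly optimal sample complexity for noisy convex constrained monotone equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the equation $F(x)=0$ on a closed convex set $\Omega\subseteq\mathbb R^n$, $n\ge2$, when only independent unbiased evaluations of $F$ with a known variance bound are available. If $F$ is continuous and monotone on $\mathbb R^n$ and a solution exists, a derivative-free method is shown to converge almost surely to the solution nearest to the starting point. If $F$ is also Lipschitz continuous and $n$ is fixed, the method reaches a point of $\Omega$ with $\|F(x)\|\le\epsilon$ after $O(\epsilon^{-4n/(n+1)})$ evaluations, up to logarithmic factors. The standard analysis of projection methods gives $O(\epsilon^{-4})$. A lower bound for all randomized methods shows that the exponent $4n/(n+1)$ is exact. The optimal exponents are also determined for Hölder continuous mappings and for small deterministic errors.

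**Mathematics Subject Classification** 90C56 · 65H10 · 65K15 · 68Q25

## 1 Introduction

This paper is concerned with the constrained system

$$F(x)=0,\quad x\in\Omega, \tag{1.1}$$

in which $\Omega\subseteq\mathbb R^n$ is closed and convex, and the continuous mapping $F:\mathbb R^n\to\mathbb R^n$ satisfies

$$(F(x)-F(y))^T(x-y)\ge0,\quad\forall x,y\in\mathbb R^n. \tag{1.2}$$

When $F$ is an expectation or the output of a simulation, its values are observed with errors. We ask how many such observations are needed to solve (1.1).

Most derivative-free methods for (1.1) descend from the hyperplane projection method of Solodov and Svaiter [16] and its constrained version [18]. By (1.2), every solution $x^*$ satisfies

$$F(z)^T(x^*-z)\le0,\quad\forall z\in\mathbb R^n. \tag{1.3}$$

These methods choose a trial point $z_k=x_k+\alpha_kd_k$, project $x_k$ onto the half-space given by (1.3) with $z=z_k$, and then apply the projection $P_\Omega$ onto $\Omega$. Ahookhosh et al. [1] and Koorapetse and Kaelo [11] use three-term directions

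$$d_k=-F(x_k)+\beta_k(z_{k-1}-x_{k-1})-\theta_k(F(x_k)-F(x_{k-1})). \tag{1.4}$$

The main theorem of [11], Theorem 3.6, states that $\liminf_k\|F(x_k)\|=0$ when $F$ is monotone and Lipschitz continuous and a solution exists. Convergence without Lipschitz continuity is studied for related methods in, for example, [8]. All of these results require exact values of $F$.

For noisy values and Lipschitz mappings, stochastic extragradient methods [9,10] and stochastic versions of the projection step [19] are available. The usual analysis gives a residual of $\epsilon$ after $O(\epsilon^{-4})$ evaluations. It carries over to (1.1), see Lemma 4.1, and we know of no better bound for general $\Omega$.

For $\Omega=\mathbb R^n$, Chen and Luo [5] reduced the bound to $O(\epsilon^{-2})$ up to logarithms; see also [20]. Alacaoglu [2] treats constraints, with the residual of the associated variational inequality as the measure of accuracy. That residual does not control $\|F\|$. For instance, if $F(u,v)=(-v,u)$ and $\Omega=\mathbb R\times\{0\}$, then every point of $\Omega$ solves the variational inequality, but only the origin solves (1.1).

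We prove the following results for solvable problems with $n\ge2$. In the first two, the evaluations are independent and unbiased, with variance at most a known $\sigma^2$.

1. For every continuous monotone $F$, the iterates of a new method converge almost surely to the solution nearest to $x_0$. The method needs no modulus of continuity and no bound on the solution (Theorem 3.7).

2. Let $F$ be $L$-Lipschitz, let a solution lie within distance $D$ of $x_0$, and let $\epsilon\le\min\{\sigma,LD/4096\}$. The worst-case number of evaluations needed to find $x\in\Omega$ with $\|F(x)\|\le\epsilon$, with probability $2/3$, is
$$\frac{\sigma^2}{\epsilon^2}\left(\frac{LD}{\epsilon}\right)^{2(n-1)/(n+1)}$$
up to absolute constants and a fixed power of $\ln(LD/\epsilon)$. If $n\ge\ln(LD/\epsilon)$, a safeguarded three-term method is optimal up to a constant. Theorem 4.4 proves this together with its Hölder version.

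3. In the same class, suppose instead that the values carry arbitrary errors of norm at most $\delta\le\epsilon/(10\sqrt n)$. For fixed $n$, the number of evaluations is of order $(\delta LD/\epsilon^2)^{n-1}$ up to logarithms, once $\delta\ge8\epsilon^2/(LD)$ (Theorem 4.6).

Only evaluations of $F$ are counted, and they may be made outside $\Omega$, as in [11].

Section 2 explains the ideas and states the algorithms. Section 3 proves convergence and bounds the cost. Section 4 gives the worst-case problems and the optimality results, and Section 5 concludes.

## 2 Motivation and algorithm

We begin with the known tools on which the method is built. Throughout, $B(x,t)$ is the closed Euclidean ball, $\mathbb B=B(0,1)$, and one noisy evaluation is referred to as a *call*.

The first tool is the median-of-means device of Nemirovsky and Yudin [14]. Number the estimates $j=1,2,\dots$ over the whole computation. If the $j$th one is an *$\eta$-estimate at $x$*, form $\lceil8\ln(5j^2)\rceil$ independent means, each of $\max\{1,\lceil36\sigma^2/\eta^2\rceil\}$ calls at $x$. Return a mean that has more than half of the means within distance $2\eta/3$, or the first mean if there is none. The estimate is *accurate* if it lies within $\eta$ of $F(x)$.

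The second tool is the shallow-cut ellipsoid method [4,7]. Let $E=c+A\mathbb B$ with $A$ nonsingular, and let $h\ne0$ and $0\le\beta\le1/n$. Choose affine coordinates $u$ in which $E=\mathbb B$ and the inequality $h^T(y-c)\le\beta\|A^Th\|$ reads $u_1\le\beta$. The part of $E$ satisfying this inequality lies in the ellipsoid with centre $-\frac{1-n\beta}{n+1}e_1$, semi-axis $\frac{n(1+\beta)}{n+1}$ along $e_1$, and remaining semi-axes $n\sqrt{(1-\beta^2)/(n^2-1)}$.

The logarithm of the volume ratio vanishes at $\beta=1/n$ and has derivative $(1-n\beta)/(1-\beta^2)\ge1-n\beta$. Hence $\beta=1/(2n)$ gives an ellipsoid $E^+(h)$ with

$$E^+(h)\supseteq\Big\{y\in E: h^T(y-c)\le\frac{\|A^Th\|}{2n}\Big\},\qquad \operatorname{vol}E^+(h)\le e^{-1/(8n)}\operatorname{vol}E. \tag{2.1}$$

Lüthi [12] applied ellipsoids to monotone variational inequalities. Cuts from noisy gradients are used in [13,15], and points on the axes of the ellipsoid are tested in [7,15].

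The third tool is the dual gap function [6],

$$\Psi(x)=\max_{z\in E}F(z)^T(x-z). \tag{2.2}$$

It is convex, and $\Psi(x^*)\le0$ by (1.3).

The new point is how these tools are combined, which we first describe informally. Suppose that $F$ varies by about $\epsilon$ over distances $\rho$, and put $\kappa=D/\rho$. To locate an $\epsilon$-solution by cuts alone, one would estimate $F$ with accuracy $\epsilon/\kappa$. We use the cheaper accuracy $Q\epsilon/\kappa$ and cut until no reliable cut is left. Convexity of $\Psi$ then places an $\epsilon$-solution on a grid with $Q$ points along each axis of $E$. Monotonicity along the grid lines allows this grid to be searched with about $Q^{n-1}$ estimates of accuracy $\epsilon$. Balancing $\kappa^2/Q^2$ against $Q^{n-1}$ gives the exponent. A trade-off involving a grid was used in a different way by Vavasis [17] for stationary points of nonconvex functions.

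For a tolerance $\epsilon>0$, define

$$s=\frac{\sigma^2}{\epsilon^2},\quad r=\frac{n-1}{n+1},\quad T(\kappa)=\Big(1+\frac{s\kappa^2}{1+s}\Big)^{1/(n+1)},\quad \Phi(\kappa)=(1+s)T(\kappa)^{n-1}. \tag{2.3}$$

The function $\Phi$ is nondecreasing, and $\Phi(t\kappa)\le t^2\Phi(\kappa)$ for $t\ge1$.

**Algorithm 1** Cut and search, with input $D,\epsilon>0$

1. Set $X=\Omega\cap B(x_0,D)$, $\zeta=\epsilon/(10\sqrt n)$ and $\rho=D$.
2. Set $\kappa=D/\rho$. Let $Q$ be the largest odd integer not exceeding $T(\kappa)$. Set $\eta=Q\zeta/(400n^3\kappa)$ and $E=B(x_0,2D)$.
3. If $\operatorname{vol}E<\operatorname{vol}B(0,\rho)$, return "empty". Write $E=c+A\mathbb B$, where $A$ has orthogonal columns $a_1,\dots,a_n$. The *test points* are $c\pm a_i/(4n)$, $i=1,\dots,n$.
4. If a test point $p$ has $\operatorname{dist}(p,X)>\rho$, set $h=p-P_X[p]$ and go to Step 7.
5. Compute an $\eta$-estimate $g_p$ at each test point $p$. If all $\|g_p\|<6\eta\kappa$, go to Step 6. Otherwise take $p$ with $\|g_p\|\ge6\eta\kappa$ and compute an $\eta$-estimate $h$ at $z=p-6\rho g_p/\|g_p\|$. If $\|h-g_p\|\le\|g_p\|/2$, go to Step 7. If not, halve $\rho$ and go to Step 2.
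6. If $\|A^Tg_p\|\ge36n\eta D$ for some $p$, set $h=g_p$. Otherwise go to Step 8.
7. Replace $E$ by $E^+(h)$ and go to Step 3.
8. Let $V=\{\pm a_i/\|a_i\|:1\le i\le n\}$ and $U=\{2j/Q:j\in\mathbb Z,\ |j|\le(Q-1)/2\}$. Let $G$ consist of the points of $c+AU^n$ within distance $\rho$ of $X$.
9. If $G=\emptyset$, return "empty". Choose $x\in G$ maximizing $\min_{v\in V}|G\cap(x+\mathbb R_+v)|$.
10. Compute a $\zeta$-estimate $g$ at $P_X[x]$. If $\|g\|\le\epsilon/2$, return $P_X[x]$.
11. Choose $v\in V$ maximizing $g^Tv$, and compute a $\zeta$-estimate $h$ at $z=x-\rho v/2$. If $h^Tv\le2\zeta$, halve $\rho$ and go to Step 2. Otherwise delete the closed ray $x+\mathbb R_+v$ from $G$ and go to Step 9.

A *round* lasts from one execution of Step 2 until the next one, or until the algorithm returns. The halving of $\rho$ takes the place of a line search. The second algorithm removes the need to know $D$.

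**Algorithm 2** Main iteration, for $k=1,2,\dots$

1. Set $\epsilon=2^{-k}$. Run Algorithm 1 with $D=1,2,4,\dots$ until it returns a point $x$. Set $D_-=0$ and $D_+=D$.
2. While $D_+-D_->\epsilon$, run Algorithm 1 with $D=(D_-+D_+)/2$. If it returns a point, replace $x$ by that point and set $D_+=D$. Otherwise set $D_-=D$.
3. Set $x_k=x$.

## 3 Global convergence of the proposed method

The analysis uses the following conditions.

**Assumption 3.1**

A1. $n\ge2$, $\Omega$ is closed and convex, $x_0\in\Omega$, and $S=\{x\in\Omega:F(x)=0\}$ is nonempty.

A2. $F$ is continuous and monotone on $\mathbb R^n$.

A3. A call at $x$ returns a fresh independent sample $Y$ from a law depending only on $x$, with $\mathbb EY=F(x)$ and $\mathbb E\|Y-F(x)\|^2\le\sigma^2$. The number $\sigma\ge0$ is known.

Exact evaluation is the case $\sigma=0$. The letter $C$ denotes absolute constants, and subscripts indicate dependence on parameters.

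**Lemma 3.2** *The $j$th estimate is inaccurate with probability at most $1/(5j^2)$. If it is an $\eta$-estimate, it uses at most $C(1+\sigma^2/\eta^2)\ln(2j)$ calls.*

*Proof* Condition on the past. By Chebyshev's inequality, each mean lies in $B(F(x),\eta/3)$ with probability at least $3/4$. By Hoeffding's inequality, more than half of $m$ independent means lie there with probability at least $1-e^{-m/8}$. In that event each of those means qualifies. Moreover, every qualifying mean is within $2\eta/3$ of one of them, so it is accurate. The number of calls follows from the definition. □

The next three lemmas are deterministic and hold for any positive odd $Q$.

**Lemma 3.3** *Suppose that all estimates in a round are accurate and that $x^*\in S\cap X$. Then $B(x^*,\rho)\subseteq E$ throughout the round.*

*Proof* The inclusion holds initially because $\rho\le D$. Let $y\in B(x^*,\rho)$. Every test point satisfies $h^T(p-c)\le\|A^Th\|/(4n)$. By (2.1), it therefore suffices to show that each cut satisfies

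$$h^T(y-p)\le\|A^Th\|/(4n). \tag{3.1}$$

If $h$ is an accurate $\eta$-estimate at a point $z$, then (1.3) gives

$$h^T(y-z)\le\eta\|x^*-z\|+\rho\|h\|. \tag{3.2}$$

**Case I** The cut comes from Step 4. The projection inequality $h^T(x^*-P_X[p])\le0$ gives $h^T(y-p)\le\rho\|h\|-\|h\|^2<0$.

**Case II** The cut comes from Step 5. Now $\operatorname{dist}(p,X)\le\rho$, so $\|x^*-p\|\le3D$ and $\|x^*-z\|\le9D$. Since $\|h-g_p\|\le\|g_p\|/2$, we have $\|h\|\le\frac32\|g_p\|$ and $h^T(z-p)\le-3\rho\|g_p\|$. By (3.2),

$$h^T(y-p)\le9\eta D-\tfrac32\rho\|g_p\|\le0.$$

**Case III** The cut comes from Step 6. Here $\|x^*-p\|\le3D$ and $\rho\|h\|<6\eta D$. Then (3.2) with $z=p$ gives $h^T(y-p)\le9\eta D\le\|A^Th\|/(4n)$.

Thus (3.1) holds in every case. □

**Lemma 3.4** *Under the hypotheses of Lemma 3.3, if Step 8 is reached, the set $G$ formed there contains a point $\bar x$ such that*

$$F(\bar x-\rho v/2)^Tv\le\zeta\quad\text{for every unit vector }v. \tag{3.3}$$

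*Proof* At Step 8 all test points are within $\rho$ of $X$, so they lie in $B(x_0,2D)$. Hence $\|A\|=\max_i\|a_i\|\le8nD$. Since Step 6 produced no cut,

$$\|A^TF(p)\|\le36n\eta D+\eta\|A\|\le44n\eta D$$

for every test point $p$. For $z\in E$ we have $\|A^{-1}(p-z)\|\le9/8$, and so

$$F(z)^T(p-z)\le F(p)^T(p-z)\le50n\eta D.$$

By convexity, $\Psi\le50n\eta D$ on the convex hull of the test points, which is

$$H=\{c+Au:\|u\|_1\le1/(4n)\}.$$

Put $\lambda=\min\{1,4n^2/Q\}$. We claim that some point of $c+AU^n$ has the form $\bar x=(1-\lambda)x^*+\lambda b$ with $b\in H$. If $\lambda=1$, take $\bar x=b=c$. Otherwise write $x^*=c+Au^*$, where $\|u^*\|\le1$ by Lemma 3.3. Every number in $[-1,1]$ is within $1/Q$ of $U$. Hence there is $u\in U^n$ with

$$\|u-(1-\lambda)u^*\|_1\le n/Q=\lambda/(4n),$$

and $\bar x=c+Au$ has the required form.

Convexity of $\operatorname{dist}(\cdot,X)$ gives $\bar x\in G$. Convexity of $\Psi$ gives

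$$\Psi(\bar x)\le\lambda\Psi(b)\le200n^3\eta D/Q=\rho\zeta/2.$$

As $E$ contains a ball of radius $\rho$, we have $\|A^{-1}\|\le1/\rho$, and therefore $B(b,\rho/2)\subseteq E$. Also $B(x^*,\rho/2)\subseteq E$, so $B(\bar x,\rho/2)\subseteq E$. Taking $z=\bar x-\rho v/2$ in (2.2) proves (3.3). □

**Lemma 3.5** *Suppose that all estimates in a round are accurate.*

(a) *If the round returns a point, that point lies in $X$ and its residual $\|F\|$ is at most $\epsilon$.*

(b) *If the round returns "empty", then $S\cap X=\emptyset$.*

(c) *If the round halves $\rho$, there are $y,z\in B(x_0,8D)$ with $\|y-z\|\le6\rho$ and $\|F(y)-F(z)\|>\epsilon/(4000n^4)$.*

*Proof* Part (a) follows from $\epsilon/2+\zeta\le\epsilon$.

For (b), suppose that $x^*\in S\cap X$. By Lemma 3.3 the round cannot stop at Step 3. Suppose that Step 11 deletes the point $\bar x$ of Lemma 3.4, so that $\bar x=x+tv$ with $t\ge0$. By monotonicity,

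$$F(\bar x-\rho v/2)^Tv\ge F(x-\rho v/2)^Tv\ge h^Tv-\zeta>\zeta,$$

which contradicts (3.3). Hence $G$ never becomes empty.

For (c), suppose first that the halving occurs at Step 5. Then

$$\|F(p)-F(z)\|>3\eta\kappa-2\eta\ge\eta\kappa\ge\frac{\zeta}{400n^3}\ge\frac{\epsilon}{4000n^4}.$$

If it occurs at Step 11, then $g^Tv\ge\|g\|/\sqrt n>5\zeta$, because the $a_i$ are orthogonal. Thus $(F(P_X[x])-F(z))^Tv>4\zeta-3\zeta=\zeta$. In both cases the two points lie in $B(x_0,8D)$ and are at most $6\rho$ apart. □

Suppose, for some $\nu\in(0,1]$, that

$$\|F(y)-F(z)\|\le L\|y-z\|^\nu \tag{3.4}$$

on $B(x_0,8D)$, and put $K=D(L/\epsilon)^{1/\nu}$. By (c), a run of Algorithm 1 with accurate estimates has at most $1+\log_2\bar\kappa$ rounds, and each of them satisfies

$$\kappa\le\bar\kappa:=\max\{1,\,12(4000n^4)^{1/\nu}K\}. \tag{3.5}$$

**Lemma 3.6** (a) *For any positive odd $Q$, and whether or not the estimates are accurate, a round is finite. It uses at most $(2n+1)(1+8n^2\ln(2\kappa))$ estimates in Step 5 and at most $2(1+2n^2Q^{n-1}\ln Q)$ in Steps 10 and 11.*

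(b) *With $Q$ as in Step 2, a round uses at most $Cn^3\kappa^2\ln(2\kappa)$ estimates. If their indices are at most $j$, it uses at most $Cn^{10}\Phi(\kappa)\ln(2\kappa)\ln(2j)$ calls.*

*Proof* (a) The initial ellipsoid has volume $(2\kappa)^n\operatorname{vol}B(0,\rho)$. By (2.1), Step 4 is reached at most $1+8n^2\ln(2\kappa)$ times. Each time, at most $2n+1$ estimates are made in Step 5.

At Step 9, let $m=\lceil|G|/(2nQ^{n-1})\rceil$. For each $v\in V$, the grid is covered by $Q^{n-1}$ lines parallel to $v$. On each line, at most $m-1$ points $x\in G$ satisfy $|G\cap(x+\mathbb R_+v)|<m$. Since $2nQ^{n-1}(m-1)<|G|$, some $x\in G$ has at least $m$ points of $G$ on each of its $2n$ rays. Every deletion therefore multiplies $|G|$ by at most $1-1/(2nQ^{n-1})$. Initially $|G|\le Q^n$, so Step 10 is reached at most $1+2n^2Q^{n-1}\ln Q$ times.

(b) The first assertion follows from (a), since $Q\le2\kappa$ and $Q^{n-1}\le2\kappa^2$. Next, $Q\ge T(\kappa)/3$ and $s\kappa^2\le(1+s)T(\kappa)^{n+1}$, so

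$$1+\frac{\sigma^2}{\eta^2}\le1+Cn^7\frac{s\kappa^2}{Q^2}\le Cn^7\Phi(\kappa).$$

Also $Q^{n-1}(1+\sigma^2/\zeta^2)\le100n\Phi(\kappa)$. Combine these bounds with (a) and Lemma 3.2. □

**Theorem 3.7** *Let Assumption 3.1 hold. Almost surely, Algorithm 2 generates an infinite sequence $\{x_k\}\subseteq\Omega$ such that*

$$\|F(x_k)\|\le2^{-k}\ \text{ for all large }k,\qquad\lim_{k\to\infty}x_k=P_S[x_0].$$

*If, in addition, $F$ is Hölder continuous with exponent $\nu\in(0,1]$ on bounded sets, then almost surely the number of calls made up to the computation of $x_k$ is*

$$O\big(\epsilon^{-2-2r/\nu}\ln^4(1/\epsilon)\big),\qquad\epsilon=2^{-k},\ k\to\infty.$$

*The implied constant depends on the problem. For $\nu=1$, the exponent $2+2r$ equals $4n/(n+1)$.*

*Proof* By Lemma 3.2 and the Borel–Cantelli lemma, almost surely only finitely many estimates are inaccurate. Fix such an outcome, and let $D^*=\operatorname{dist}(x_0,S)$.

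Each round is finite by Lemma 3.6. A run of Algorithm 1 with infinitely many rounds would contain accurate rounds that halve an arbitrarily small $\rho$. By Lemma 3.5(c), this contradicts uniform continuity of $F$ on $B(x_0,8D)$. The doubling of $D$ also ends, because an accurate run with $D\ge D^*$ returns a point. Hence every $x_k$ is defined.

For all large $k$, iteration $k$ uses only accurate estimates. Lemma 3.5 then gives $D_-\le D^*$ throughout that iteration, and so

$$\|F(x_k)\|\le2^{-k},\qquad\|x_k-x_0\|\le D_+\le D^*+2^{-k}.$$

Thus $\{x_k\}$ is bounded, and each accumulation point is a point of $S$ nearest to $x_0$.

The zeros of $F$ are exactly the points $x^*$ satisfying (1.3). For the converse implication, take $z=x^*-tF(x^*)$ and let $t\downarrow0$. Hence $S$ is closed and convex, its nearest point is unique, and $x_k\to P_S[x_0]$.

For the cost, let $R=\max\{1,D^*\}$ and let (3.4) hold on $B(x_0,16R)$. An accurate iteration $k$ makes $O(k)$ runs of Algorithm 1, all with $D\le2R$. By (3.5), each run has $O(k)$ rounds, with $\kappa=O(2^{k/\nu})$. By Lemma 3.6(b), the indices $j$ of the estimates satisfy $\ln(2j)=O(k)$, and each round costs $O(k^22^{k(2+2r/\nu)})$ calls. Summing over the rounds, runs and iterations completes the proof. □

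## 4 Worst-case problems and optimality

We now compare the method with all other methods. Fix $n\ge2$, $\nu\in(0,1]$, $L,D,\epsilon>0$ and $\sigma\ge0$, and recall that $K=D(L/\epsilon)^{1/\nu}$. Consider the problems satisfying Assumption 3.1, condition (3.4) on $\mathbb R^n$, and $\operatorname{dist}(x_0,S)\le D$.

Let $N^*$ be the least $N$ for which some randomized method, making at most $N$ calls, returns on each such problem a point $x\in\Omega$ with $\|F(x)\|\le\epsilon$ with probability at least $2/3$. The method knows $\Omega$, $x_0$ and the parameters, and may make calls anywhere in $\mathbb R^n$.

We first record the dimension-free bound. Fix $0<\tau\le1\le\mu$ and consider the iteration

$$z_k=x_k+\alpha d_k,\qquad x_{k+1}=P_\Omega[x_k-\gamma h_k], \tag{4.1}$$

where $g_k$ and $h_k$ are means of $m$ fresh calls at $x_k$ and $z_k$. The direction $d_k$ is any three-term direction (1.4), with $g_k$ in place of $F(x_k)$. It is reset to $-g_k$ if $k=0$, if it is undefined, or if it violates

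$$g_k^Td_k\le-\tau\|g_k\|^2,\qquad\|d_k\|\le\mu\|g_k\|. \tag{4.2}$$

The proof below is the standard stochastic extragradient argument [9,10].

**Lemma 4.1** *If $K\ge1$, there are $\alpha,\gamma,m,J$ with $2mJ\le C_{\nu,\tau,\mu}(1+s)K^2$ such that a uniformly chosen iterate among $x_0,\dots,x_{J-1}$ in (4.1) satisfies $\|F\|\le\epsilon$ with probability at least $2/3$.*

*Proof* Let $\epsilon_0=\tau\epsilon/(15\mu)$ and $\Lambda=\epsilon_0(L/\epsilon_0)^{1/\nu}$, so that $Lt^\nu\le\epsilon_0+\Lambda t$ for $t\ge0$. Take

$$\alpha=\frac{\tau}{2\mu^2\Lambda},\quad\gamma=\frac{\alpha\tau}{18},\quad m=\max\Big\{1,\Big\lceil\frac{\sigma^2}{\epsilon_0^2}\Big\rceil\Big\},\quad J=\Big\lceil\frac{24D^2}{\gamma\alpha\tau\epsilon^2}\Big\rceil.$$

These values satisfy the stated bound on $2mJ$. Put $u_k=\epsilon_0+\|g_k-F(x_k)\|$. Then $\mathbb Eu_k^2\le4\epsilon_0^2$ and $\|F(z_k)-g_k\|\le u_k+\tau\|g_k\|/(2\mu)$. With $x^*=P_S[x_0]$, inequalities (1.3) and (4.2) give

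$$F(z_k)^T(x_k-x^*)\ge-\alpha F(z_k)^Td_k\ge\alpha\Big(\frac\tau2\|g_k\|^2-\mu u_k\|g_k\|\Big)\ge\alpha\Big(\frac\tau4\|g_k\|^2-\frac{\mu^2}{\tau}u_k^2\Big).$$

Also $\|F(z_k)\|\le\frac32\|g_k\|+u_k$, so $\mathbb E\|h_k\|^2\le\frac92\mathbb E\|g_k\|^2+9\epsilon_0^2$. Since $P_\Omega$ is nonexpansive and $h_k$ is conditionally unbiased,

$$\mathbb E\|x_{k+1}-x^*\|^2\le\mathbb E\|x_k-x^*\|^2-\frac{\gamma\alpha\tau}{4}\Big(\mathbb E\|g_k\|^2-\frac{34\mu^2}{\tau^2}\epsilon_0^2\Big).$$

Summing and using $\mathbb E\|F(x_k)\|^2\le\mathbb E\|g_k\|^2$, we get

$$\frac1J\sum_{k<J}\mathbb E\|F(x_k)\|^2\le\frac{\epsilon^2}{6}+\frac{34\epsilon^2}{225}\le\frac{\epsilon^2}{3}.$$

Markov's inequality completes the proof. □

The lower bounds come from the following family.

**Problem 4.2** Write $x=(t,y)\in\mathbb R^{n-1}\times\mathbb R$. Let $\Omega=\mathbb R^n_+$ and $x_0=(t_0,0)$, where $t_0=(D,\dots,D)$. Put $\rho=(4\epsilon/L)^{1/\nu}$ and choose $w\ge\rho$. For $b\in B(t_0,D)$, let $q_b(t)$ be the projection of $(t-b)/w$ onto the unit ball of $\mathbb R^{n-1}$. With $\psi$ the projection of $\mathbb R$ onto $[0,1]$, define

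$$F_b(t,y)=2\epsilon\Big(\frac{\rho}{4w}q_b(t),\ \psi\big(y/\rho+\|q_b(t)\|\big)\Big),\qquad F^0(t,y)=2\epsilon\big(0,\ \psi(y/\rho+1)\big).$$

Finally, set $W_b=\{(t,y):\|t-b\|<w\}$ and $\Delta_b=F_b-F^0$.

**Lemma 4.3** *The mapping $F_b$ is monotone, satisfies (3.4) on $\mathbb R^n$, and vanishes at $(b,0)\in\Omega\cap B(x_0,D)$. Every $x\in\Omega$ with $\|F_b(x)\|\le\epsilon$ lies in $W_b$. Moreover,*

$$\|\Delta_b\|^2\le5\epsilon^2\ \text{ on }\mathbb R^n,\qquad\|\Delta_b\|=\frac{\epsilon\rho}{2w}\ \text{ outside }W_b. \tag{4.3}$$

*There are $M\ge(D/(2w))^{n-1}$ centres $b$ whose sets $W_b$ are pairwise disjoint.*

*Proof* For two points, let a hat denote the difference of the corresponding values. Projections onto closed convex sets are firmly nonexpansive, so

$$\hat q^T\hat t\ge w\|\hat q\|^2,\qquad\hat\psi\hat y\ge\rho\big(\hat\psi^2-|\hat\psi|\,\|\hat q\|\big).$$

Therefore $\hat F_b^T\hat x\ge2\epsilon\rho(\|\hat q\|/2-|\hat\psi|)^2\ge0$.

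Since $w\ge\rho$, we have $\|\hat q\|\le\min\{2,\|\hat x\|/\rho\}$ and $|\hat\psi|\le\min\{1,\sqrt2\|\hat x\|/\rho\}$. Hence

$$\|\hat F_b\|\le4\epsilon\min\{1,\|\hat x\|/\rho\}\le4\epsilon(\|\hat x\|/\rho)^\nu=L\|\hat x\|^\nu.$$

Clearly $F_b(b,0)=0$. Outside $W_b$ we have $\|q_b\|=1$. This gives the equality in (4.3), and it shows that the last component of $F_b$ equals $2\epsilon$ on $\Omega\setminus W_b$. Everywhere, $\|\Delta_b\|^2\le4\epsilon^2(1/16+1)\le5\epsilon^2$.

Finally, take a maximal subset of $B(t_0,D)$ with mutual distances at least $2w$. The corresponding sets $W_b$ are disjoint. The balls of radius $2w$ about its points cover $B(t_0,D)$, and comparing volumes gives the bound on $M$. □

**Theorem 4.4** *Let $n\ge2$ and $K\ge1024\cdot4^{1/\nu}$. There are constants $c_\nu,C_\nu>0$, depending only on $\nu$, such that*

$$c_\nu\Phi(K)\le N^*\le C_\nu\min\big\{n^{10+8/\nu}\Phi(K)\ln^3(nK),\ (1+s)K^2\big\}. \tag{4.4}$$

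*In particular, if $\sigma\ge\epsilon$, then*

$$c_\nu\frac{\sigma^2}{\epsilon^2}K^{\frac{2(n-1)}{n+1}}\le N^*\le C_\nu\frac{\sigma^2}{\epsilon^2}K^{\frac{2(n-1)}{n+1}}(\ln K)^{13+8/\nu}. \tag{4.5}$$

*If also $n\ge\ln K$, the logarithm in (4.5) can be omitted, and iteration (4.1) with fixed $\tau,\mu$ is optimal up to a constant.*

*Proof* **Upper bounds.** Run Algorithm 1 with the given $D$ and $\epsilon$. Since $\sum_j1/(5j^2)<1/3$, all estimates are accurate with probability at least $2/3$. In that event, Lemma 3.5, (3.5) and Lemma 3.6(b) show that it returns an $\epsilon$-solution within

$$Cn^{10}\Phi(\bar\kappa)\ln^3(2n\bar\kappa)\le C_\nu n^{10+8/\nu}\Phi(K)\ln^3(nK)$$

calls. We stop it if this budget would be exceeded. Lemma 4.1 gives the other upper bound in (4.4).

**Lower bound.** In Problem 4.2, put $\kappa=D/\rho=4^{-1/\nu}K\ge1024$, $T=T(\kappa)$ and $w=D/(8T)$. Since $T\le(2\kappa^2)^{1/3}\le\kappa/8$, we have $w\ge\rho$. Lemma 4.3 provides $M\ge4T^{n-1}$ centres with disjoint sets $W_b$. Choose $b$ uniformly among them.

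**Case I** Suppose that $s\kappa^2<1+s$. Then $s<1$ and $\Phi(\kappa)\le4$. A method that makes no call succeeds with probability at most $1/M\le1/4$. Hence $N^*\ge1\ge\Phi(\kappa)/4$.

**Case II** Suppose that $s\kappa^2\ge1+s$, so that $(1+s)T^{n+1}\le2s\kappa^2$. We use a rescaled Bernoulli variable, as in Arjevani et al. [3]. Let

$$\pi_b(x)=\frac{\|\Delta_b(x)\|^2}{\sigma^2+\|\Delta_b(x)\|^2}.$$

A call at $x$ returns $F^0(x)+\Delta_b(x)/\pi_b(x)$ with probability $\pi_b(x)$, and $F^0(x)$ otherwise. Its mean is $F_b(x)$ and its variance is at most $\sigma^2$. Each $x$ lies in at most one $W_b$, so (4.3) gives

$$\frac1M\sum_b\pi_b(x)\le\frac{5}{(1+s)M}+\frac{\rho^2}{4w^2s}\le\frac{5}{4\Phi(\kappa)}+\frac{16T^2}{s\kappa^2}\le\frac{34}{\Phi(\kappa)}. \tag{4.6}$$

Fix the internal randomness of a method that makes $N$ calls. Let $x^1,\dots,x^N$ be its queries, and $x^{\rm out}$ its output, when every answer is given by $F^0$. These points do not depend on $b$. On the problem $F_b$, the method can succeed only if $x^{\rm out}\in W_b$ or some answer differs from $F^0$. The latter event has probability at most $\sum_j\pi_b(x^j)$. Averaging over $b$ and the internal randomness gives

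$$\frac23\le\frac14+\frac{34N^*}{\Phi(\kappa)}.$$

In both cases $N^*\ge\Phi(\kappa)/82\ge16^{-1/\nu}\Phi(K)/82$, which proves (4.4).

**The case $\sigma\ge\epsilon$.** Here $\frac12sK^{2r}\le\Phi(K)\le4sK^{2r}$. If $n<\ln K$, the first upper bound in (4.4) gives (4.5). If $n\ge\ln K$, then $K^2=K^{2r}K^{4/(n+1)}\le e^4K^{2r}$, and the second upper bound gives (4.5) without the logarithm. □

**Remark 4.5** The same exponent holds for additive Gaussian noise. In the setting of the proof, let $\sigma\ge\epsilon$ and let the noise have covariance $\sigma^2I/n$. The Kullback–Leibler divergence between one answer under $F^0$ and under $F_b$ is $n\|\Delta_b(x)\|^2/(2\sigma^2)$. As in (4.6), its average over $b$ is at most $18n/\Phi(\kappa)$. By the chain rule and the inequalities of Pinsker and Jensen, the average success probability is at most $1/4+3\sqrt{nN/\Phi(\kappa)}$. Hence $N\ge\Phi(\kappa)/(52n)$.

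Finally, replace A3 by the requirement that a call at $x$ returns an arbitrary vector within distance $\delta$ of $F(x)$. Let $N^*_\delta$ be the corresponding least number of calls.

**Theorem 4.6** *Let $n\ge2$, $K\ge1$ and $0<\delta\le\epsilon/(10\sqrt n)$. Then*

$$\frac23\Big(\frac{\delta K}{4^{1/\nu}\epsilon}\Big)^{n-1}-1\le N^*_\delta\le C_{n,\nu}\Big(1+\frac{\delta K}{\epsilon}\Big)^{n-1}\ln^2(2K).$$

*The upper bound is attained by a deterministic method.*

*Proof* In Step 2 of Algorithm 1, let $Q$ be the least odd integer with $Q\ge400n^3\kappa\delta/\zeta$. Then $\eta\ge\delta$ and $\zeta\ge\delta$, so a single call is an accurate estimate. Lemma 3.5, (3.5) and Lemma 3.6(a) give the upper bound.

For the lower bound, take $w=\epsilon\rho/(2\delta)\ge\rho$ in Problem 4.2. Answer with $F_b$ on $W_b$ and with $F^0$ elsewhere, which is allowed by (4.3). A method can succeed only if one of the points $x^1,\dots,x^N,x^{\rm out}$ that it generates under $F^0$ lies in $W_b$. Its average success probability is therefore at most $(N+1)/M$, where $M\ge(\delta D/(\epsilon\rho))^{n-1}$. Since $D/\rho=4^{-1/\nu}K$, the result follows. □

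## 5 Conclusion

The convergence theorem of Koorapetse and Kaelo [11] assumes exact values of a Lipschitz mapping and gives no rate. For $n\ge2$, the method given here converges almost surely on every solvable continuous monotone problem, using unbiased noisy values with a known variance bound. For Lipschitz mappings it attains the optimal exponent $4n/(n+1)$. This exponent rises from $8/3$ in the plane towards $4$, whereas it is $2$ without the constraint.

These results concern the number of evaluations. Algorithm 1 also needs projections onto $\Omega\cap B(x_0,D)$, an $n\times n$ matrix and a grid of up to $Q^n$ points. Its constants have not been optimized, and no numerical performance is claimed. For large systems with $\sigma\ge\epsilon$, Theorem 4.4 shows that the low-storage three-term iteration (4.1) already has the best possible worst-case order.
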